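# A Short Proof of the Total Curvature Bound for the Central Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the central trajectory, for the logarithmic barrier, of a standard form linear program whose coefficient matrix $A\in\mathbf R^{m\times n}$ has full row rank and whose primal and dual are strictly feasible. Kakihara, Ohara and Tsuchiya proved that its information geometric curvature integrals are $O(n^{3.5}\log(\bar\chi_A^*+n))$, whatever the right-hand side and the cost. They combined a Pythagorean relation with a theorem of Monteiro and Tsuchiya that rests on crossover events. We give short, self-contained proofs of both ingredients. The key is a pointwise estimate. If $(x^*,s^*)$ is an optimal pair and $\nu$ is the normalized duality gap, then the curvature with respect to $\log\nu$ is exponentially small in the distance from $\log\nu$ to the numbers $\log(x_k^*s_l^*)$. One integration gives the theorem, with $n^{3.5}$ improved to $\sqrt n\,m(n-m)$. A brief additional argument gives $n^2$.

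**Key words:** interior-point methods, linear programming, central trajectory, curvature integral, embedding curvature, condition number

## 1 Introduction

### 1.1 Setting and background

Consider the dual pair of linear programs

$$\min\ c^{\mathsf T}x\ \text{ s.t. } Ax=b,\ x\ge0,\qquad \max\ b^{\mathsf T}y\ \text{ s.t. } s=c-A^{\mathsf T}y\ge 0. \tag{1}$$

Throughout the paper, $A\in\mathbf R^{m\times n}$ has rank $m\ge1$, and both problems have strictly feasible solutions. We write $u\circ v$ and $u/v$ for the componentwise product and quotient, $e$ for the vector of ones, and $\|\cdot\|_2$ for the Euclidean norm.

We take two textbook facts for granted [15, 11]:

- For every $\nu>0$ there is a unique feasible pair $(x(\nu),s(\nu))$ with $x\circ s=\nu e$, and it depends smoothly on $\nu$. This curve is the central trajectory.
- There is an optimal basis. Hence there is a feasible pair $(x^*,s^*)$ whose supports $K=\{k\mid x_k^*>0\}$ and $L=\{l\mid s_l^*>0\}$ are disjoint, with $|K|\le m$ and $|L|\le n-m$.

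Sonnevend, Stoer and Zhao [12] measured the difficulty of following the trajectory by the integral

$$I_{PD}(t_1,t_2)=\int_{1/t_2}^{1/t_1}\frac{\|x'(\nu)\circ s'(\nu)\|_2^{1/2}}{\sqrt\nu}\,d\nu .$$

Here $t=1/\nu$. A prime denotes $d/d\nu$ and a dot denotes $d/dt$.

Call $B\subseteq\{1,\dots,n\}$ a basis if the column submatrix $A_B$ is square and nonsingular. Let

$$\bar\chi_A=\max_B\|A_B^{-1}A\|_2,\qquad \kappa_A=\max_B\max_{i,j}|(A_B^{-1}A)_{ij}|,$$

where $B$ runs over the bases. Let $\bar\chi_A^*$ and $\kappa_A^*$ be the infima of $\bar\chi_{AD}$ and $\kappa_{AD}$ over positive diagonal matrices $D$. The number $\kappa_A$ is the circuit imbalance measure of [4]. Clearly $1\le\kappa_A\le\bar\chi_A$, and hence $1\le\kappa_A^*\le\bar\chi_A^*$.

Kakihara, Ohara and Tsuchiya [7] attach to (1) two more integrals, $I_{\mathcal P}$ and $I_{\mathcal D}$, built from the embedding curvatures of the primal and dual feasible regions. They express $I_{PD}$ through these curvatures by a Pythagorean relation [7, Theorem 4.3]. From it they obtain their global theorem [7, Theorem 4.4]:

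$$\max\{I_{\mathcal P}(0,\infty),I_{\mathcal D}(0,\infty)\}\le I_{PD}(0,\infty)=O\big(n^{3.5}\log(\bar\chi_A^*+n)\big). \tag{2}$$

The bound becomes $O(n^{3.5}L_A)$ for an integral matrix of bit size $L_A$, and $O(n^{4.5}m)$ for a 0-1 matrix.

### 1.2 Earlier approaches to the curvature bound

The hard part of (2) is the estimate of $I_{PD}(0,\infty)$, which [7] and its extension [8] take from Monteiro and Tsuchiya [9]. The proof in [9] builds on the layered least squares analysis of Vavasis and Ye [14]. The variables are sorted into layers, and progress along the trajectory is charged to crossover events between pairs of variables.

Dadush, Huiberts, Natura and Végh [4] refined this counting with a potential function. They obtained $O(n^{2.5}\log n\,\log(\bar\chi_A^*+n))$ iterations for a layered algorithm. Allamigeon, Dadush, Loho, Natura and Végh [1] bound iterations by the straight line complexity. They use a combinatorial proxy called the max central path, its decomposition into polarized segments, and singular values of lifting maps. The straight line complexity can be studied through circuits, and it is polynomial in $n$ and $\log\kappa_A^*$; see [3, 5]. Natura's thesis [10] gives curvature bounds related to this line of work.

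Our proof of (2) needs no layers, no events, no decomposition of the trajectory and no algorithm. Its ingredients are classical. Lemma 4.1 is an entrywise form of the boundedness of scaled projections, due to Dikin [6] and found again by Stewart, Todd, and Ben-Tal and Teboulle; the determinant argument is that of [6, 2], and [13] gives another proof. The duality gap identity in Lemma 4.2 is standard in interior-point theory. What we add is the way these combine into the pointwise estimate (3) below, for which we know no earlier source. That estimate is an explicit form of the picture in [14], where a quadratic number of short curved pieces are joined by nearly straight ones.

### 1.3 Main Results

Section 2 fixes the geometric definitions. In Section 3 we obtain the Pythagorean relation by differentiating $x\circ s=\nu e$ twice.

Section 4 contains the main argument. Under the assumptions of Section 1.1, we show that for every $i$ and every $\nu>0$,

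$$\nu\,|x_i'(\nu)s_i'(\nu)|\le n^4\kappa_A^2\sum_{k\in K}\sum_{l\in L}\min\left\{\frac{x_k^*s_l^*}{\nu},\ \frac{\nu}{x_k^*s_l^*}\right\}. \tag{3}$$

Thus the trajectory can bend appreciably only near the values $\nu=x_k^*s_l^*$, of which there are at most $m(n-m)$. Changing $b$ and $c$ moves these values, but it does not affect the integral of a term of (3) against $d\nu/\nu$. We conclude that

$$I_{PD}(0,\infty)\le4\sqrt n\,m(n-m)\big(1+\log(n^2\kappa_A^*)\big),$$

which implies (2) and both of its special cases.

Section 5 is not needed for (2). There we show that $I_{PD}(0,\infty)=O(n^2\log(\kappa_A^*+n))$ under the same assumptions.

## 2 Information Geometric Framework

We recall the definitions of [7] for the barrier $-\sum_i\log\xi_i$ on $\mathbf R^n_{++}$.

A point has an $x$-coordinate $\xi$ and an $s$-coordinate $\sigma=e/\xi$. The metric is $\mathrm{diag}(\xi)^{-2}$ in the first coordinate and $\mathrm{diag}(\sigma)^{-2}$ in the second. Its norm at a point $\gamma$ is written $\|\cdot\|_\gamma$. For a curve $\gamma(t)$, the vector $\nabla_{\dot\gamma}\dot\gamma$ has $x$-expression $\ddot\xi$, and the vector $\nabla^*_{\dot\gamma}\dot\gamma$ has $s$-expression $\ddot\sigma$.

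The feasible regions are the submanifolds $\mathcal P=\{A\xi=b\}$ and $\mathcal D=\{\sigma\in c+\mathrm{Im}\,A^{\mathsf T}\}$. They contain the curves

$$\gamma_{\mathcal P}(t):\ (\xi,\sigma)=\big(x(1/t),\ t\,s(1/t)\big),\qquad \gamma_{\mathcal D}(t):\ (\xi,\sigma)=\big(t\,x(1/t),\ s(1/t)\big).$$

The embedding curvature $H^*_{\mathcal P}=H^*_{\mathcal P}(\dot\gamma_{\mathcal P},\dot\gamma_{\mathcal P})$ is the component of $\nabla^*_{\dot\gamma_{\mathcal P}}\dot\gamma_{\mathcal P}$ normal to $\mathcal P$. Likewise, $H_{\mathcal D}=H_{\mathcal D}(\dot\gamma_{\mathcal D},\dot\gamma_{\mathcal D})$ is the component of $\nabla_{\dot\gamma_{\mathcal D}}\dot\gamma_{\mathcal D}$ normal to $\mathcal D$. The curvature integrals are

$$I_{\mathcal P}(t_1,t_2)=\int_{t_1}^{t_2}\big\|\tfrac12H^*_{\mathcal P}\big\|^{1/2}_{\gamma_{\mathcal P}(t)}dt,\qquad I_{\mathcal D}(t_1,t_2)=\int_{t_1}^{t_2}\big\|\tfrac12H_{\mathcal D}\big\|^{1/2}_{\gamma_{\mathcal D}(t)}dt .$$

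At the point $(x,s)=(x(\nu),s(\nu))$, let $X=\mathrm{diag}(x)$ and

$$Q=XA^{\mathsf T}(AX^2A^{\mathsf T})^{-1}AX,\qquad u=(I-Q)e,\qquad v=Qe.$$

The primal-dual curvature is $h_{PD}(t)=\|u\circ v\|_2/t^2$.

The matrix $Q$ is the orthogonal projection onto $\mathrm{Im}\,XA^{\mathsf T}$, and $w/s=Xw/\nu$. Therefore

$$z\in\mathrm{Ker}\,A\ \Rightarrow\ z/x\in\mathrm{Ker}\,Q,\qquad\quad w\in\mathrm{Im}\,A^{\mathsf T}\ \Rightarrow\ w/s\in\mathrm{Im}\,Q. \tag{4}$$

In particular, $z/x$ and $w/s$ are orthogonal.

## 3 Embedding Curvature

By feasibility, all derivatives of $x(\nu)$ lie in $\mathrm{Ker}\,A$, and all derivatives of $s(\nu)$ lie in $\mathrm{Im}\,A^{\mathsf T}$. Differentiating $x\circ s=\nu e$ gives $\nu x'/x+\nu s'/s=e$. By (4), the two summands are $u$ and $v$. Hence $u\circ v=\nu\,x'\circ s'$, and

$$I_{PD}(t_1,t_2)=\int_{1/t_2}^{1/t_1}\|u\circ v\|_2^{1/2}\,\frac{d\nu}{\nu}=\int_{t_1}^{t_2}h_{PD}(t)^{1/2}\,dt. \tag{5}$$

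A second differentiation gives the relation of [7, Theorem 4.3].

**Theorem 3.1.** *For every $t>0$,*

$$h_{PD}(t)^2=\big\|\tfrac12H^*_{\mathcal P}\big\|^2_{\gamma_{\mathcal P}(t)}+\big\|\tfrac12H_{\mathcal D}\big\|^2_{\gamma_{\mathcal D}(t)} .$$

*Consequently $I_{PD}$ is the integral in $t$ of the fourth root of the right-hand side, and $\max\{I_{\mathcal P},I_{\mathcal D}\}\le I_{PD}$ on every interval.*

*Proof.* A vector with $x$-expression $z$ has $s$-expression $-\sigma\circ\sigma\circ z$. Its inner product with a vector of $s$-expression $w$ is thus $-z^{\mathsf T}w$. So a vector with $s$-expression in $\mathrm{Im}\,A^{\mathsf T}$ is normal to $\mathcal P$, and a vector with $x$-expression in $\mathrm{Ker}\,A$ is normal to $\mathcal D$.

For any smooth $f$ we have $\frac{d^2}{dt^2}\,[t f(1/t)]=\nu^3f''(\nu)$. The two accelerations are therefore $\nu^3s''$ in the $s$-coordinate and $\nu^3x''$ in the $x$-coordinate. Both are already normal, so

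$$\|H^*_{\mathcal P}\|_{\gamma_{\mathcal P}(t)}=\nu^4\|s''/s\|_2,\qquad \|H_{\mathcal D}\|_{\gamma_{\mathcal D}(t)}=\nu^4\|x''/x\|_2 .$$

Differentiating $x\circ s=\nu e$ twice and dividing by $\nu$ gives

$$x''/x+s''/s=-2\,u\circ v/\nu^2 .$$

The two terms on the left are orthogonal by (4). Take squared norms and multiply by $\nu^8/4$ to obtain the identity. The remaining statements follow from (5). ∎

## 4 Total Curvature

For $r>0$ let $\varphi(r)=\min\{r,1/r\}=\exp(-|\log r|)$. The triangle inequality says that

$$\varphi(r)\varphi(r')\le\varphi(rr'). \tag{6}$$

We first show that $Q$ hardly couples two variables of very different size.

**Lemma 4.1.** *For all $i,j$, both $|Q_{ij}|$ and $|(I-Q)_{ij}|$ are at most $\kappa_A\,\varphi(x_i/x_j)$.*

*Proof.* The diagonal entries of both projections lie in $[0,1]$, and the other entries agree up to sign. Since $Q$ is symmetric, it suffices to prove that $|Q_{ij}|\,x_i/x_j\le\kappa_A$.

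Let $a_1,\dots,a_n$ be the columns of $A$, let $M=AX^2A^{\mathsf T}$, and let $\tilde A$ be obtained from $A$ by adding $a_j$ to column $i$. Then $\tilde AX^2A^{\mathsf T}=M+x_i^2a_ja_i^{\mathsf T}$, so

$$\frac{\det(\tilde AX^2A^{\mathsf T})}{\det M}=1+x_i^2\,a_i^{\mathsf T}M^{-1}a_j=1+Q_{ij}\frac{x_i}{x_j}.$$

By the Cauchy–Binet formula, the left-hand side is the weighted average of the ratios $\det\tilde A_B/\det A_B$ over the bases $B$, with weights proportional to $(\det A_B)^2\prod_{k\in B}x_k^2$. Such a ratio equals $1$ if $i\notin B$. By Cramer's rule it equals $1$ plus an entry of $A_B^{-1}a_j$ if $i\in B$. Every ratio, and hence the average, is within $\kappa_A$ of $1$. ∎

Next we compare the current point with the optimal pair.

**Lemma 4.2.** *For every $i$ and every $\nu>0$,*

$$|v_i|\le n^2\kappa_A\sum_{k\in K}\varphi(x_k^*/x_i),\qquad |u_i|\le n^2\kappa_A\sum_{l\in L}\varphi(s_l^*/s_i).$$

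*Proof.* Let $p=x^*/x$ and $q=s^*/s$. Applying (4) to $x-x^*$ and $s-s^*$ gives $e-p\in\mathrm{Ker}\,Q$ and $e-q\in\mathrm{Im}\,Q$. Thus

$$v=Qp,\qquad u=(I-Q)q,\qquad (e-p)^{\mathsf T}(e-q)=0 .$$

As $p^{\mathsf T}q=0$, the last equation reads $e^{\mathsf T}p+e^{\mathsf T}q=n$. So all entries of $p$ and $q$ lie in $[0,n]$.

For $k\in K$ we have $p_k=\max\{1,p_k^2\}\,\varphi(p_k)\le n^2\varphi(p_k)$. Lemma 4.1 and (6) now give

$$|v_i|\le\sum_{k\in K}p_k|Q_{ik}|\le n^2\kappa_A\sum_{k\in K}\varphi\Big(\frac{x_k^*}{x_k}\Big)\varphi\Big(\frac{x_k}{x_i}\Big)\le n^2\kappa_A\sum_{k\in K}\varphi\Big(\frac{x_k^*}{x_i}\Big).$$

The bound on $u_i$ follows in the same way from $u=(I-Q)q$, because $x_i/x_l=s_l/s_i$. ∎

Multiply the two bounds, and use (6) together with $x_is_i=\nu$. The unknown values $x_i$ and $s_i$ disappear:

$$|u_iv_i|\le n^4\kappa_A^2\sum_{k\in K}\sum_{l\in L}\varphi\Big(\frac{x_k^*s_l^*}{\nu}\Big). \tag{7}$$

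This is (3). To integrate it, define for $C\ge1$

$$\omega_C(r)=\min\{1,\ C\exp(-|r|/2)\},\qquad\text{so that}\qquad\int_{-\infty}^{\infty}\omega_C(r)\,dr=4(1+\log C). \tag{8}$$

For integral $A$, the bit size is $L_A=\sum_{i,j}\big(1+\lceil\log_2(1+|A_{ij}|)\rceil\big)$.

**Theorem 4.3.** (Total curvature of the central trajectory) *Suppose that $A$ has full row rank and that both problems in (1) are strictly feasible. Then*

$$\max\{I_{\mathcal P}(0,\infty),I_{\mathcal D}(0,\infty)\}\le\int_0^\infty h_{PD}(t)^{1/2}dt\le4\sqrt n\,m(n-m)\big(1+\log(n^2\kappa_A^*)\big).$$

*The right-hand side is $O(n^{2.5}\log(\bar\chi_A^*+n))$. It is $O(n^{2.5}L_A)$ if $A$ is integral, and $O(n^{2.5}m\log n)$ if $A$ is a 0-1 matrix.*

*Proof.* The first inequality is part of Theorem 3.1.

For the second, put $C=n^2\kappa_A$. We have $\|u\circ v\|_2\le\|u\|_2\|v\|_2\le n$. By (7) we also have $\|u\circ v\|_2\le nC^2\sum_{k,l}\varphi(x_k^*s_l^*/\nu)$. The function $r\mapsto\min\{1,C\sqrt r\}$ is subadditive, so

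$$\|u\circ v\|_2^{1/2}\le\sqrt n\,\sum_{k\in K}\sum_{l\in L}\omega_C\big(\log\nu-\log(x_k^*s_l^*)\big).$$

Integrating against $d\nu/\nu$ and using (5) and (8), we get

$$I_{PD}(0,\infty)\le4\sqrt n\,|K||L|\,(1+\log C)\le 4\sqrt n\,m(n-m)\big(1+\log(n^2\kappa_A)\big).$$

For a positive diagonal $D$, the problem with data $(AD,b,Dc)$ has central trajectory $(D^{-1}x,Ds)$, and hence the same $I_{PD}$. We may therefore replace $\kappa_A$ by $\kappa_{AD}$ and take the infimum over $D$. This proves the second inequality, and $\kappa_A^*\le\bar\chi_A^*$ gives the first order estimate.

If $A$ is integral, Cramer's rule gives $\kappa_A\le\max_B|\det A_B|$. This is at most $\prod_{i,j}(1+|A_{ij}|)\le2^{L_A}$, and also $n\le L_A$. For a 0-1 matrix it is at most $m!\le n^m$. The last two estimates follow. ∎

**Remark:** No nondegeneracy or strict complementarity is used. If $K$ or $L$ is empty, Lemma 4.2 shows that the curvature vanishes identically.

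## 5 A sharper bound

The proof above charges $\sqrt n$ to each pair $(k,l)$. One can instead charge each coordinate $i$ separately. The point $(\log x_i,\log s_i)$ moves almost monotonically, so it passes each of the levels $\log x_k^*$ and $\log s_l^*$ essentially once. This near-monotonicity is due to Vavasis and Ye [14]. The function $z$ below plays the part of the max central path of [1].

**Theorem 5.1.** *Under the assumptions of Theorem 4.3,*

$$I_{PD}(0,\infty)\le3n^2\big(2+\log(2n^3\kappa_A^*)\big).$$

*Proof.* Write $r_+=\max\{r,0\}$. Since $u^{\mathsf T}v=0$, we have $\|u\circ v\|_2\le\sum_i|u_iv_i|=2\sum_i(u_iv_i)_+$. Therefore

$$\|u\circ v\|_2^{1/2}\le\sqrt2\,\sum_i(u_iv_i)_+^{1/2}. \tag{9}$$

Fix $i$. For $\mu,\nu>0$, the vectors $x(\mu)-x(\nu)$ and $s(\mu)-s(\nu)$ are orthogonal, that is,

$$x(\mu)^{\mathsf T}s(\nu)+x(\nu)^{\mathsf T}s(\mu)=n(\mu+\nu).$$

Hence $x_i(\mu)/x_i(\nu)=x_i(\mu)s_i(\nu)/\nu\le2n\max\{1,\mu/\nu\}$. It follows that

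$$z(\nu)=\sup_{\mu>0}\ \min\{1,\nu/\mu\}\,x_i(\mu)$$

satisfies $x_i(\nu)\le z(\nu)\le2n\,x_i(\nu)$. By its definition, $z(\nu)$ is nondecreasing and $z(\nu)/\nu$ is nonincreasing.

Regard $\alpha=\log z(\nu)$ and $\beta=\log(\nu/z(\nu))$ as functions of $\tau=\log\nu$. They are nondecreasing and their sum is $\tau$. So they are Lipschitz, and almost everywhere their derivatives are nonnegative with sum $1$. Moreover, they are within $\log(2n)$ of $\log x_i$ and $\log s_i$, respectively.

Put $C=(2n^3\kappa_A)^{1/2}$ and

$$f(r)=\sum_{k\in K}\omega_C(r-\log x_k^*),\qquad g(r)=\sum_{l\in L}\omega_C(r-\log s_l^*).$$

Lemma 4.2 and subadditivity give $\min\{1,|v_i|^{1/2}\}\le f(\alpha)$ and $\min\{1,|u_i|^{1/2}\}\le g(\beta)$. If $u_iv_i>0$, then both factors lie in $(0,1)$, because $u_i+v_i=1$. Thus, almost everywhere,

$$(u_iv_i)_+^{1/2}\le\min\{f(\alpha),g(\beta)\}\le f(\alpha)\frac{d\alpha}{d\tau}+g(\beta)\frac{d\beta}{d\tau}.$$

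By monotone change of variables and (8), the integral of the right-hand side over $\tau\in\mathbf R$ is at most

$$\int_{-\infty}^\infty f+\int_{-\infty}^\infty g=4(|K|+|L|)(1+\log C)\le4n(1+\log C).$$

Summing over $i$ in (9) and using (5), we obtain

$$I_{PD}(0,\infty)\le2\sqrt2\,n^2\big(2+\log(2n^3\kappa_A)\big).$$

Column scaling replaces $\kappa_A$ by $\kappa_A^*$ as before. ∎

## 6 Concluding discussion

The global theorem of [7], including the bound of [9] on which it rests, follows from two lemmas and one elementary integral. The entries of the projection $Q$ decay with the ratio of the variables. An optimal pair then turns this decay into bounds on $u_i$ and $v_i$ whose product depends on the current point only through $\nu$.

We have not reproved the asymptotic relation between $I_{PD}$ and the iteration count of the Mizuno–Todd–Ye algorithm. It is quoted in [7] from [9] and plays no part in (2). We do not know whether the factor $n^2$ in Theorem 5.1 is best possible.
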